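\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,tikz}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf The least Position centrality in a connected network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Position centrality, studied by L\'opez {\it et al.} (2023), gives each node half of the Shapley value of each of its links. We ask how small it can be for a node with $d$ links in a connected simple graph with $n$ nodes. For every zero-normalised symmetric convex game, and all $d$ and $n$, we determine the minimum up to an absolute constant factor. Within that factor, it is attained in the clique of a lollipop graph. In particular, the end of a chain need not be the least central position, contrary to a statement of L\'opez {\it et al.} Over this class of games, the smallest share of the total worth that a node can receive is of order $\sqrt n\,2^{-n}$, and the least centrality stays bounded as the network grows if and only if the worth of a coalition is polynomially bounded in its size. For the messages game we find the least central position exactly. It is the end of a chain for $n\le17$, and the tip of a diamond with a tail for $n\ge18$.
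\end{abstract}

\section{Introduction}

A centrality measure is usually tested first on its extreme cases. Since Freeman (1979), the hub of a star has been expected to be the most central position in a network. Among connected networks, the natural candidate for the least central position is the end of a chain, which has a single link and lies as far as possible from everybody else.

Game-theoretic centrality measures combine the graph with a symmetric game that describes the purpose, or functionality, of the network. G\'omez {\it et al.} (2003) study the measures derived from the Myerson value, and show that for convex games the end of a chain is indeed least central. L\'opez {\it et al.} (2023, 2024) use instead the position value (Meessen, 1988; Borm {\it et al.}, 1992). They prove that the hub of a star has maximal Position centrality. They also state that, for convex games, the end of a chain has minimal Position centrality among connected graphs, and refer for the proof to the argument of G\'omez {\it et al.}\footnote{This is Proposition 8 of the 2023 preprint. All our references to specific statements are to that version.} Other work on the position value deals with special classes of networks (Cesari and Ferrari, 2015), monotonicity in voting games (Napel {\it et al.}, 2012) and estimation by sampling (Algaba and Saavedra-Nieves, 2024).

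The statement about chains does not carry over to the position value. It fails for every $n\ge5$ (Example \ref{ex}). The only link of a leaf is indispensable, whereas the links of a node inside a clique can replace one another, and together they may be worth much less. Having more links can therefore make a node more peripheral. This raises a question which, as far as we know, has not been considered: {\em how small can the Position centrality of a node with $d$ links be in a connected network?}

Theorem \ref{main} answers it for all zero-normalised symmetric convex games. It gives an explicit formula for the minimum, correct up to a factor that depends neither on the game, nor on $d$, nor on the number of nodes. For given $d$ and $n$, a single graph, the lollipop, is extremal within this factor for all these games at once. Minimising over $d$ gives the order of the least centrality in a connected network, which can be exponentially smaller than that of the end of a chain. Theorem \ref{mess} gives the exact minimum for the messages game. It also shows that lollipops are not always exactly optimal.

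Our proofs let the links arrive at random times, as in the multilinear extension of Owen (1972), and use two ideas from percolation theory. These are the formula of Russo (1981), and the comparison of the boundary of a cluster with its volume, in the spirit of Aizenman {\it et al.} (1987).

The paper is organised as follows. Section 2 fixes the notation. Section 3 contains the general bounds, and Section 4 their consequences for the least centrality. Section 5 is devoted to the messages game, and Section 6 concludes. Three probabilistic lemmas and a case analysis are proved in the Appendix.

\section{Preliminaries}

\subsection{Coalitional games}

Let $N$ be a set of $n\ge2$ players. A zero-normalised symmetric game has the form $v(T)=f(|T|)$ with $f(0)=f(1)=0$. We call $f$ its {\em functionality}. The game is convex if and only if
\[
\lambda_k:=f(k+1)-2f(k)+f(k-1)\ge0,\qquad 1\le k\le n-1 .
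\]
Write $x_+=\max\{x,0\}$ and $f_k(s)=(s-k)_+$. Then
\begin{equation}\label{dec}
f=\sum_{k=1}^{n-1}\lambda_kf_k\quad\text{on }\{0,\dots,n\}.
\end{equation}
The function $f_1$ is half the attachment game, and $f_{n-1}$ is the unanimity game of $N$. The {\em messages game} has $f(s)=s(s-1)$, and the {\em conferences game} has $f(s)=2^s-s-1$.

The gain from merging two groups of sizes $a,b\ge1$ is $m(a,b)=f(a+b)-f(a)-f(b)$. For $f_k$ it equals
\begin{equation}\label{mk}
m_k(a,b)=\bigl(\min\{a,k\}+\min\{b,k\}-k\bigr)_+ .
\end{equation}

\subsection{Graphs}

Graphs $\Gamma=(N,E)$ have no loops or parallel edges. For a node $i$, let $E_i$ be its set of edges, $V_i$ its set of neighbours and $d=|V_i|$ its degree. We put $S=V_i\cup\{i\}$. For $K\subseteq N$, $\partial K$ is the set of edges with exactly one end in $K$.

The {\em lollipop} $\Gamma_{n,d}$ consists of a clique with $d+1$ nodes and a chain of $n-d-1$ further nodes, the {\em tail}, which hangs from one node $z$ of the clique. The other $d$ nodes of the clique are called {\em free}. They have degree $d$. Thus $\Gamma_{n,1}$ is a chain, and its free node is an end. The {\em tailed diamond} is obtained from a clique on four nodes by deleting one edge $\{i,c\}$ and hanging a chain of $n-4$ further nodes from $c$. We call $i$ its {\em tip}.

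\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.85,every node/.style={draw,circle,minimum size=0.48cm,inner sep=0}]
\node (a) at (0,0) {$i$}; \node (b) at (1,0.8) {}; \node (c) at (1,-0.8) {};
\node (z) at (2,0) {$z$}; \node (t1) at (3,0) {}; \node (t2) at (4,0) {}; \node (t3) at (5,0) {};
\draw (a)--(b)--(z)--(c)--(a)--(z)--(t1)--(t2)--(t3) (b)--(c);
\node (i) at (7.5,0) {$i$}; \node (u) at (8.5,0.8) {$u_1$}; \node (v) at (8.5,-0.8) {$u_2$};
\node (w) at (9.5,0) {$c$}; \node (s1) at (10.5,0) {}; \node (s2) at (11.5,0) {}; \node (s3) at (12.5,0) {};
\draw (i)--(u)--(w)--(v)--(i) (u)--(v) (w)--(s1)--(s2)--(s3);
\end{tikzpicture}
\caption{The lollipop $\Gamma_{7,3}$ and the tailed diamond with seven nodes.}
\end{figure}

\subsection{Position centrality}

The {\em link game} assigns to $L\subseteq E$ the sum of $f(|K|)$ over the components $K$ of $(N,L)$. If $\phi_e$ is the Shapley value of the edge $e$ in this game, the {\em Position centrality} of $i$ is
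\[
\pi_i(\Gamma,f)=\frac12\sum_{e\in E_i}\phi_e .
\]
It is linear in $f$, and all the $\phi_e$ are non-negative when $f$ is convex.

Let the edges arrive at independent exponential times of mean one. Let $L_t$ be the set of edges that have arrived by time $t$. We call these edges {\em open} and the others {\em closed}. Throughout,
\[
p=p(t)=1-e^{-t},\qquad q=1-p,
\]
and $C_x$ is the component of $x$ in the graph of open edges. For any function $Y$ of the set of open edges, Russo's formula reads
\begin{equation}\label{russo}
\frac{d}{dt}\E\,Y(L_t)=\E\sum_{e\notin L_t}\bigl(Y(L_t\cup\{e\})-Y(L_t)\bigr).
\end{equation}
The order of arrival is uniform, so $\phi_e$ is the expected marginal contribution of $e$ when it arrives. Its arrival time is independent of the other edges and has density $e^{-t}=\Prob(e\notin L_t)$. Hence
\begin{equation}\label{rate}
2\pi_i(\Gamma,f)=\int_0^\infty \E\,R(L_t)\,dt,\qquad\text{where}\quad R=\sum_{u\in V_i\setminus C_i}m(|C_i|,|C_u|).
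\end{equation}

We also use the following standard {\em tail comparison}. If two finite measures without atoms on $[0,\infty)$ satisfy $\nu((\tau,\infty))\le\nu'((\tau,\infty))$ for all $\tau\ge0$, then $\int g\,d\nu\le\int g\,d\nu'$ for every non-negative non-decreasing function $g$.

\section{Minimal centrality of a node of given degree}

We begin with the simplest case in which a second link lowers the minimum.

\begin{example}\label{ex}
In the unanimity game, $\phi_e$ is the probability that the arrival of $e$ makes the network connected. The end of a chain therefore has centrality $\frac1{2(n-1)}$. The lollipop $\Gamma_{n,2}$, a triangle with a tail, has $n$ edges. An edge of the triangle makes it connected exactly when the last two edges to arrive both lie in the triangle. This has probability $\frac6{n(n-1)}$. So each edge of the triangle is worth $\frac2{n(n-1)}$, and this is also the centrality of a free node. It is smaller than $\frac1{2(n-1)}$ for every $n\ge5$.
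\end{example}

For $1\le d\le n-1$, define
\[
\Psi_{n,d}(f)=\frac{f(d+1)}{d+1}+\sum_{k=d+1}^{n-1}\lambda_k\int_0^{1/(d+1)}\bigl(1-x^{1/d}\bigr)^{k-d}\,dx .
\]

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $1\le d\le n-1$ and every convex functionality $f$:
\begin{enumerate}
\item every node $i$ of degree $d$ in a connected graph $\Gamma$ with $n$ nodes satisfies $\pi_i(\Gamma,f)\ge\frac1{21}\Psi_{n,d}(f)$;
\item every free node $i$ of the lollipop satisfies $\pi_i(\Gamma_{n,d},f)\le C\,\Psi_{n,d}(f)$.
\end{enumerate}
\end{theorem}

For $1\le k\le n-1$, put
\[
h=\min\{k,d\},\qquad \kappa=k-h,\qquad r=d+1-h,\qquad
W(d,k)=\int_0^{r/(d+1)}\bigl(1-x^{1/d}\bigr)^{\kappa}dx .
\]
If $k\le d$, then $W(d,k)=f_k(d+1)/(d+1)$. So $\Psi_{n,d}(f)=\sum_k\lambda_kW(d,k)$, and by \eqref{dec} it suffices to prove the theorem for $f=f_k$. This is done in Propositions \ref{low} and \ref{up}.

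\subsection{The lower bound}

Fix $k$, a connected graph $\Gamma$ and a node $i$ of degree $d$, and let $f=f_k$. A component is {\em small} if it has at most $k$ nodes, and {\em large} otherwise.

Starting from $S$, add $\kappa$ new nodes one at a time, each joined by an edge to a node already present. This is possible because $d+1+\kappa\le n$. Let $Q$ be the set of new nodes and $F$ the set of edges used. Then $F$ is a forest that avoids $i$, and each of its trees contains exactly one neighbour of $i$.

In this subsection the edges of $F$ are open from the start, so components refer to $L_t\cup F$. We write
\[
\|K\|=|K\setminus Q|,\qquad \rho(t)=\E\,R(L_t\cup F),\qquad \theta(t)=\Prob(C_i\text{ is large at time }t).
\]
The idea is that $i$ earns something after time $t$ whether or not $C_i$ is likely to be large by then. The first lemma covers the case in which it is.

\begin{lemma}\label{first}
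For all $t>0$, $\rho(t)\ge d\,e^{-dt}\,\theta(t)$.
\end{lemma}

In the other case, the small components that meet $S$ have yet to be absorbed, and we charge their absorption to $R$. Let $U$ be the number of nodes of $S$ that lie in small components, and define
\[
Y=\begin{cases}r,&\text{if $C_i$ is small,}\\ \min\{r,U\},&\text{if $C_i$ is large.}\end{cases}
\]
This is a non-increasing function of the set of open edges, and $Y(E)=0$.

\begin{lemma}\label{charge}
Let $F\subseteq L\subseteq E$. The components $K$ of $(N,L)$ can be given weights $c_K\ge0$, with $c_{C_i}\le d$ and $c_K\le|K\cap S|$ for $K\ne C_i$, such that
\[
\sum_{e\notin L}\bigl(Y(L)-Y(L\cup\{e\})\bigr)\le\sum_Kc_K|\partial K|
\qquad\text{and}\qquad \sum_Kc_K\|K\|\le R(L).
\]
\end{lemma}

\begin{proof}
Large components get weight $0$. Write $A=C_i$ and $s_K=|K\cap S|$.

Suppose that $A$ is large, and put $c_K=s_K$ for small $K$. An edge $e$ lowers $U$, and hence $Y$, by at most the sum of $c_K$ over the components with $e\in\partial K$. This gives the first inequality. By \eqref{mk}, each of the $s_K$ neighbours of $i$ in a small component $K$ contributes $|K|\ge\|K\|$ to $R$. This gives the second.

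Suppose now that $A$ is small. Then $s_A\le h$. This is clear if $k\le d$. If $k>d$, it holds because a component that contains $S$ also contains $Q$, and $|S\cup Q|=k+1$. Let $g$ be the number of neighbours of $i$ in large components. Put
\[
c_A=g,\qquad c_B=(s_A+s_B-h)_+\le s_B\quad\text{for small }B\ne A .
\]
An edge changes $Y$ only if it joins $A$ to a component $B$ such that $A\cup B$ is large. After its arrival, $U=d+1-s_A-g-s_B\one_{\{B\text{ small}\}}$. So $Y$ falls by
\[
\bigl(s_A+g+s_B\one_{\{B\text{ small}\}}-h\bigr)_+\le c_A+c_B ,
\]
which proves the first inequality.

The neighbours of $i$ in large components contribute $g|A|\ge c_A\|A\|$ to $R$. Let $B\neq A$ be small with $c_B>0$. Then $Q\subseteq A\cup B$, since either $Q=\varnothing$, or $h=d$ and $S\subseteq A\cup B$. Hence
\[
m_k(|A|,|B|)\ge\|A\|+\|B\|+\kappa-k\ge s_A+\|B\|-h=c_B+\|B\|-s_B .
\]
The neighbours of $i$ in $B$ therefore contribute at least
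\[
s_B\bigl(c_B+\|B\|-s_B\bigr)=c_B\|B\|+(s_B-c_B)(\|B\|-s_B)\ge c_B\|B\|.
\]
Adding these contributions proves the second inequality.
\end{proof}

To combine the two inequalities, we must compare $|\partial K|$ with $\|K\|$. The degrees in $\Gamma$ are arbitrary, but a set with a very large boundary is unlikely to remain a component for long.

\begin{lemma}\label{bdry}
For a node $x$, let $Z_x=\bigl(|\partial C_x|-4d\,\|C_x\|\bigr)_+$ at time $t$. If $e^{-dt}\le\frac13$, then $\E Z_x\le3d\,e^{-2dt}$.
\end{lemma}

\begin{proposition}\label{low}
Every node $i$ of degree $d$ in a connected graph with $n>k$ nodes satisfies $\pi_i(\Gamma,f_k)\ge\frac1{21}W(d,k)$.
\end{proposition}

\begin{proof}
Let $y(t)=\E\,Y(L_t\cup F)$ and $I(\tau)=\int_\tau^\infty\rho(t)\,dt$. By \eqref{russo} and Lemmas \ref{charge} and \ref{bdry}, whenever $e^{-dt}\le\frac13$,
\[
-y'(t)\le4d\,\rho(t)+d\,\E Z_i+\sum_{u\in V_i}\E Z_u\le4d\,\rho(t)+6d^2e^{-2dt}.
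\]
Take $\tau$ such that $x:=e^{-d\tau}\le\frac r{3(d+1)}$. Then $x\le\frac13$ and $3dx\le r$. Integrating from $\tau$ to infinity,
\[
r\bigl(1-\theta(\tau)\bigr)\le y(\tau)\le4d\,I(\tau)+3dx^2\le\frac{4r}{3x}I(\tau)+\frac r3 .
\]
Since $\theta$ is non-decreasing, Lemma \ref{first} gives $\theta(\tau)\le I(\tau)/x$. Therefore $\frac23\le\frac{7}{3x}I(\tau)$, that is, $I(\tau)\ge\frac27x$. As $I$ is non-increasing, for every $\tau\ge0$ we obtain
\begin{equation}\label{tail}
I(\tau)\ge\frac27\min\Bigl\{e^{-d\tau},\frac r{3(d+1)}\Bigr\}\ge\frac2{21}\min\Bigl\{e^{-d\tau},\frac r{d+1}\Bigr\}.
\end{equation}
The last minimum is the tail of the measure with density $d\,e^{-dt}$ on $\{t: e^{-dt}\le r/(d+1)\}$.

In the original process, $F\subseteq L_t$ with probability $p(t)^\kappa$. Given this event, $L_t$ has the law of $L_t\cup F$. So \eqref{rate}, \eqref{tail}, the tail comparison and the substitution $x=e^{-dt}$ give
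\[
2\pi_i(\Gamma,f_k)\ge\int_0^\infty p(t)^\kappa\rho(t)\,dt\ge\frac2{21}\int_0^{r/(d+1)}\bigl(1-x^{1/d}\bigr)^\kappa dx .\qedhere
\]
\end{proof}

\subsection{The lollipop}

From now on no edge is open in advance. We need a routine estimate for random subgraphs of a clique.

\begin{lemma}\label{er}
There is an absolute constant $C_0$ such that, if $e^{-dt}\le\frac1{d+1}$, two given nodes of the complete graph with $d+1$ nodes lie in different components at time $t$ with probability at most $C_0e^{-dt}$.
\end{lemma}

\begin{proposition}\label{up}
Every free node $i$ of the lollipop satisfies $\pi_i(\Gamma_{n,d},f_k)\le(6+C_0)W(d,k)$.
\end{proposition}

\begin{proof}
Let $T$ be the sum of the Shapley values of the edges of the clique. By symmetry among the free nodes, $\pi_i\le T/d$.

Suppose that an arriving edge merges two components that contain $a$ and $b$ nodes of the clique. If neither contains $z$, its marginal contribution is $m_k(a,b)$. If the first contains $z$, together with $\ell$ nodes of the tail, its marginal contribution is
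\[
m_k(a+\ell,b)=m_k(a,b)+\#\{j: a\le j<a+b,\ k-\ell\le j<k\}.
\]
Over all the mergers, the terms $m_k(a,b)$ add up to $f_k(d+1)$. For $1\le j\le d$, let $\sigma_j$ be the first time at which $C_z$ contains more than $j$ nodes of the clique. These times are independent of the edges of the tail, so
\begin{equation}\label{T}
T\le f_k(d+1)+\sum_{j=1}^{\min\{d,k-1\}}\E\,p(\sigma_j)^{k-j}.
\end{equation}
Define $t_0$ by $e^{-dt_0}=\frac1{d+1}$, and let $p_0=p(t_0)$. Then $p_0\le\frac12$, because $d+1\le2^d$. The exponents $k-j$ in \eqref{T} are distinct and at least $\kappa$. Hence the sum in \eqref{T} is at most
\[
2p_0^\kappa+\sum_{j=1}^d\E\bigl[p(\sigma_j)^\kappa\one_{\{\sigma_j>t_0\}}\bigr].
\]
Now $\sum_j\Prob(\sigma_j>t)$ is the expected number of nodes of the clique outside $C_z$ at time $t$. By Lemma \ref{er}, it is at most $C_0d\,e^{-dt}$ for $t\ge t_0$. By the tail comparison, the last displayed sum is at most
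\[
C_0d\int_0^{1/(d+1)}(1-x^{1/d})^\kappa dx\le C_0d\,W(d,k).
\]
Finally, both $f_k(d+1)$ and $p_0^\kappa$ are at most $(d+1)W(d,k)$. Thus $T\le\bigl(3(d+1)+C_0d\bigr)W(d,k)$, and the result follows.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Minimal centrality in connected networks}

Let $\mu_n(f)$ be the least Position centrality of a node in a connected graph with $n$ nodes. For convex $f$, Theorem \ref{main} gives
\[
\tfrac1{21}\min_d\Psi_{n,d}(f)\le\mu_n(f)\le C\min_d\Psi_{n,d}(f).
\]
For $k\ge d$, the substitution $x=q^d$ gives $W(d,k)=\int_{p_0}^1d\,q^{d-1}p^{k-d}\,dp$, where $p_0=1-(d+1)^{-1/d}\le\frac12$. The integral over $[0,1]$ is $\binom kd^{-1}$. If $k\ge2d-1$, at least half of it comes from $[\frac12,1]$. Hence
\begin{equation}\label{binom}
W(d,k)\le\binom kd^{-1}\ \ (k\ge d),\qquad W(d,k)\ge\frac12\binom kd^{-1}\ \ (k\ge2d-1).
\end{equation}

The hub of a star receives half of the total worth $f(n)$, and no node receives more (L\'opez {\it et al.}, 2023). The first corollary gives the other end of the range.

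\begin{corollary}
The minimum of $\mu_n(f)/f(n)$ over all convex functionalities with $f(n)>0$ lies between two positive absolute multiples of $\sqrt n\,2^{-n}$. This order is attained by the unanimity game at a free node of $\Gamma_{n,\lfloor n/2\rfloor}$.
\end{corollary}

\begin{proof}
The upper bound follows from Proposition \ref{up} and \eqref{binom}, with $k=n-1$ and $d=\lfloor n/2\rfloor$.

For the lower bound, we show that $W(d,k)\ge c\sqrt k\,2^{-k}$ for all $d$ and $k$, with an absolute $c>0$. If $k\le d$, then $W(d,k)\ge1/(k+1)$. If $k\ge2d-1$, we use \eqref{binom}. If $d<k<2d-1$, then $p_0\le1-3^{-1/2}<0.43$, and $q^{d-1}p^{k-d}\ge(pq)^{(k-1)/2}$ for $p\le\frac12$. So
\[
W(d,k)\ge\frac k2\int_{0.43}^{1/2}(pq)^{(k-1)/2}dp\ge c\sqrt k\,2^{-k}.
\]
Since $n\le2k(n-k)$, the quantity $\sqrt k\,2^{-k}$ is at least a constant multiple of $(n-k)\sqrt n\,2^{-n}$. It remains to multiply by $\lambda_k$ and add, using $f(n)=\sum_k\lambda_k(n-k)$.
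\end{proof}

The end of a chain has centrality $\frac12\sum_{k<n}\lambda_k/k$, which is unbounded already for the messages game. The least centrality behaves differently.

\begin{corollary}
Let $f$ be a convex functionality defined on all non-negative integers. The sequence $\mu_n(f)$ is bounded if and only if $f(s)=O(s^\alpha)$ for some $\alpha>0$.
\end{corollary}

\begin{proof}
If $f(s)=O(s^\alpha)$, then $\lambda_k\le f(k+1)=O(k^\alpha)$. By \eqref{binom}, $\Psi_{n,d}(f)$ is bounded in $n$ for any fixed $d>\alpha+1$.

Conversely, suppose that $\Psi_{n,d_n}(f)\le M$ for all $n$. If the sequence $d_n$ is unbounded, then $f(s)\le Ms$ for all $s$, because $f(s)/s$ is non-decreasing. Otherwise some value $d$ occurs infinitely often, and \eqref{binom} gives $\lambda_k\le2M\binom kd$ for all $k\ge2d$. Then $f(s)=O(s^{d+2})$.
\end{proof}

\begin{corollary}
For the conferences game, $\mu_n(f)=2^{\delta n+O(\log n)}$. Here $\delta\approx0.227$ is the root in $(0,\frac12)$ of $\delta+\eta(\delta)=1$, and $\eta$ is the binary entropy function.
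\end{corollary}

\begin{proof}
We have $\lambda_k=2^{k-1}$. If $d\ge\delta n$, the first term of $\Psi_{n,d}$ is at least $2^{\delta n-1}/n$. If $d<\delta n$, the term $k=n-1$ is at least $2^{n-3}/\binom nd\ge2^{n-3-\eta(\delta)n}=2^{\delta n-3}$.

For the upper bound, take $d=\lceil\delta n\rceil$. The sequence $2^k/\binom kd$ is log-convex in $k$, so its maximum over $d\le k\le n-1$ is attained at an end. At both ends it equals $2^{\delta n+O(\log n)}$. The result follows from \eqref{binom}.
\end{proof}

For comparison, the end of a chain has centrality of order $2^n/n$ in this game.

\section{The messages game}

In this section $f(s)=s(s-1)$, so $m(a,b)=2ab$. For disjoint sets of nodes $A$ and $B$, let $\bar e(A,B)$ be the number of non-adjacent pairs in $A\times B$. The centrality of a node is its degree plus a reward for missing links.

\begin{proposition}\label{id}
In the messages game, every node $i$ of degree $d$ satisfies
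\begin{equation}\label{non}
\pi_i=d+\int_0^1\E\sum_{u\in V_i\setminus C_i}\bar e(C_i,C_u)\,\frac{dp}q .
\end{equation}
In particular, $\pi_i\ge d$.
\end{proposition}

\begin{proof}
In \eqref{rate}, split $|C_i||C_u|$ into adjacent and non-adjacent pairs. By \eqref{russo}, the expected number of adjacent pairs, on the event $u\notin C_i$, is $\frac d{dt}\Prob(u\in C_i)$. This integrates to $1$ for each $u\in V_i$. Finally, $dt=dp/q$.
\end{proof}

We call the nodes outside $S$ {\em outer}. Let $D_u$ be the component of $u$ in the graph of open edges with $i$ removed, and let $X$ be the number of outer nodes in $\bigcup_{u\in V_i}D_u$.

Suppose that $V_i=\{u_1,u_2\}$, and let $J$ be the event $D_{u_1}\ne D_{u_2}$. Off $J$, the sum in \eqref{non} is $2X$ if both edges of $i$ are closed, and $0$ otherwise. On $J$, we have $u_1\notin C_i$ exactly when $\{i,u_1\}$ is closed. In that case $C_i$ is $\{i\}\cup D_{u_2}$ with probability $p$, and $\{i\}$ otherwise. The same holds with $u_1$ and $u_2$ exchanged. Therefore
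\begin{equation}\label{two}
\pi_i=2+\int_0^1\E\Bigl[2qX\,\one_{J^c}+\bigl(X+2p\,\bar e(D_{u_1},D_{u_2})\bigr)\one_J\Bigr]dp .
\end{equation}
We say that $i$ is {\em of diamond type} if it has degree $2$, its two neighbours are adjacent, and each of them has exactly one outer neighbour, which is the same node $c$ for both. The next lemma excludes the other candidates for the minimum.

\begin{lemma}\label{cases}
Let $\Gamma$ be connected with $n\ge6$ nodes. If $i$ has degree at least $2$ and is not of diamond type, then $\pi_i\ge\beta_n:=3.54-\frac2{n-4}$ in the messages game.
\end{lemma}

\begin{theorem}\label{mess}
For the messages game,
\[
\mu_n=\begin{cases}
H_{n-1}:=1+\dfrac12+\dots+\dfrac1{n-1},&\text{if }2\le n\le17,\\[3mm]
\Delta_n:=\dfrac{53}{15}-\dfrac2{n-1}-\dfrac8{n(n+1)},&\text{if }n\ge18 .
\end{cases}
\]
In the first case the minimum is attained only at the ends of a chain, and in the second only at the tip of the tailed diamond.
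\end{theorem}

\begin{proof}
In a connected graph with $s$ nodes, the expected size of the component of a given node is at least $1+p+\dots+p^{s-1}$, as one sees by listing the nodes in order of distance. For $0<p<1$, equality holds only at the end of a chain.

If $i$ is a leaf with neighbour $u$, then \eqref{rate} gives $\pi_i=\int_0^1\E|D_u|\,dp\ge H_{n-1}$. Equality holds exactly at the end of a chain.

Let $i$ be of diamond type, and let $\chi(p)$ be the expected size of the component of $c$ in the connected graph induced by the outer nodes. Then
\[
\E X=(2p-p^2)\chi,\qquad \E[X\one_J]=2pq^2\chi,\qquad \E[\bar e(D_{u_1},D_{u_2})\one_J]=2pq^2(\chi-1).
\]
Substituting in \eqref{two} and using $q\chi\ge1-p^{n-3}$,
\[
\pi_i=\frac{28}{15}+\int_0^12pq(1+4pq)\chi\,dp\ \ge\ \frac{28}{15}+\int_0^12p(1+4pq)(1-p^{n-3})\,dp=\Delta_n .
\]
Equality holds exactly for the tailed diamond.

It remains to compare the candidates. If $n\le4$, then $H_{n-1}<2$ and Proposition \ref{id} applies. If $n=5$, a node of degree at least $3$ has $\pi_i\ge3$. By \eqref{two}, a node of degree $2$ has $\pi_i\ge2+\int_0^1\min\{1,2q\}\,p\,dp=\frac{55}{24}$. Both bounds exceed $H_4=\frac{25}{12}$.

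Let $n\ge6$. The difference $\Delta_n-H_{n-1}$ is decreasing, since $\Delta_{n+1}-\Delta_n=\frac2{n(n-1)}+\frac{16}{n(n+1)(n+2)}<\frac1n$. It changes sign between $17$ and $18$:
\[
\Delta_{17}>3.382>3.381>H_{16},\qquad \Delta_{18}<3.393<3.439<H_{17}.
\]
The sequence $H_{n-1}+\frac2{n-4}$ decreases up to $n=8$ and increases afterwards. It is less than $3.29$ at $n=6$ and less than $3.535$ at $n=17$. So $\beta_n>H_{n-1}$ for $6\le n\le17$. For $n\ge18$ we have $2n(n+1)\le3(n-1)(n-4)$, and so
\[
\beta_n-\Delta_n=\frac1{150}+\frac8{n(n+1)}-\frac6{(n-1)(n-4)}\ge\frac1{150}-\frac1{n(n+1)}>0 .
\]
Lemma \ref{cases} now completes the proof.
\end{proof}

\section{Some conclusions}

Under a convex functionality, a node can be peripheral because it has few links, or because its links are redundant. The formula for $\Psi_{n,d}$ measures this trade-off. Its first term, an equal share of the worth of the node and its neighbours, is non-decreasing in $d$. The other terms measure the part that the node takes in forming larger groups, and for groups much larger than $d$ they fall quickly as $d$ increases. In the unanimity game, the smallest order of centrality is reached by a node that is linked to half of the network.

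The constants in Theorem \ref{main} have not been optimised. By Theorem \ref{mess}, some loss is unavoidable when a general graph is replaced by a lollipop. We do not know the best constant in that comparison, nor the exact minimisers for the unanimity and conferences games.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{first}]
Condition on the state at time $t$ of all the edges outside $E_i$. Let $\mathcal A$ be the family of sets $M\subseteq E_i$ such that $C_i$ is large when $M$ is the set of open edges of $i$. This family is increasing and does not contain $\varnothing$. Let $g(s)$ be its probability when each edge of $i$ is open with probability $p(s)$. Then $g(0)=0$, and by \eqref{russo},
\[
e^{ds}g'(s)=\sum_{M\notin\mathcal A}(e^s-1)^{|M|}\,\#\{l\in E_i: M\cup\{l\}\in\mathcal A\}.
\]
The right side is non-decreasing in $s$. Hence $g(t)\le e^{dt}g'(t)\int_0^te^{-ds}ds\le e^{dt}g'(t)/d$. Each edge $l$ counted above joins two components with more than $k$ nodes in total, so it contributes at least $1$ to $R$ by \eqref{mk}. The conditional expectation of $R$ is therefore at least $g'(t)\ge d\,e^{-dt}g(t)$. Taking expectations gives the result.
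\end{proof}

\begin{proof}[Proof of Lemma \ref{bdry}]
Contract the edges of $F$, keeping parallel edges. The component of $x$ then has $\|C_x\|$ nodes and the same boundary. Explore it as follows. While some untested edge leads from a reached node to an unreached one, test one such edge, and reach its other end if it is open. The outcomes form an initial part of a sequence of independent trials with failure probability $e^{-t}$.

The exploration ends with $\|C_x\|-1$ successes, and every edge of $\partial C_x$ has been a failure. The numbers of failures that precede the successive successes of the sequence can be written as $\lfloor\xi_j/t\rfloor$, where the $\xi_j$ are independent exponential variables of mean one. Thus $t|\partial C_x|\le\xi_1+\dots+\xi_{\|C_x\|}$. Since $y_+\le e^{y/2}$ for all real $y$, and $\E e^{\xi_j/2}=2$,
\[
t\,\E Z_x\le\sum_{s\ge1}\E\exp\Bigl(\frac12\sum_{j=1}^s(\xi_j-4dt)\Bigr)=\sum_{s\ge1}\bigl(2e^{-2dt}\bigr)^s\le3e^{-2dt}.
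\]
Finally, $1/t\le d$ because $dt\ge\ln3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{er}]
Some cut that separates the two nodes must be closed. So the probability is at most
\[
\sum_{j=0}^{d-1}\binom{d-1}jq^{(j+1)(d-j)}=q^d\sum_{j=0}^{d-1}\binom{d-1}jq^{j(d-1-j)} .
\]
The last sum is at most $2^{d-1}$, so it suffices to bound it for large $d$. Its terms are symmetric under $j\mapsto d-1-j$. For $1\le j\le\frac{d-1}2$, the condition $q^d\le\frac1{d+1}$ shows that the $j$th term is at most $\bigl(e(d+1)^{(j+1)/d}/j\bigr)^j$. Here $\frac{j+1}d\le\frac23$, and by convexity $(d+1)^y\le1+\frac32y(d+1)^{2/3}$ on $[0,\frac23]$. The term is therefore at most $\bigl(e/j+3e(d+1)^{2/3}/d\bigr)^j$. For large $d$ this is at most $(e/j+\frac12)^j$, which is summable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cases}]
All integrals are over $p\in[0,1]$. Let $\Lambda$ be the set of outer nodes adjacent to $V_i$, and let $\ell=|\Lambda|\ge1$. An outer node at distance $j$ from $V_i$ is counted in $X$ with probability at least $p^j$. A node of $\Lambda$ with at least two neighbours in $V_i$, which we call {\em double}, is counted with probability at least $2p-p^2$. If $d\ge4$, Proposition \ref{id} gives $\pi_i\ge4$.

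\medskip\noindent{\bf Degree 3.}
Suppose that an outer node $y$ lies in a set $D_u$ that contains $j$ neighbours of $i$. With probability $q^j$, the pair $(i,y)$ is counted $j$ times in \eqref{non}. For $1\le j\le3$ we have $jq^{j-1}\ge\omega:=\min\{1,3q^2\}$. So these pairs contribute at least $\int\omega\,\E X$. Moreover,
\[
\int\frac{\omega p}q=\frac{\ln3-1}2+\frac2{3\sqrt3}>0.43,\qquad\int\omega p\ge\int(3q^2-2q^3)p=0.15 .
\]
If $|\partial S|\ge2$, then $\E X\ge p+(p-p^{n-4})/q$. For $\ell\ge2$ this follows by listing the outer nodes by distance, and for $\ell=1$ from $\E X\ge(2p-p^2)(1-p^{n-4})/q$.

If $|\partial S|=1$, we still have $\E X\ge(p-p^{n-4})/q$. Let $u_1$ be the neighbour of $i$ that has an outer edge. For each of the other two neighbours $u$, with probability at least $pq^3$ the edge $\{i,u_1\}$ is open and $u$ is isolated. This event is independent of $X$. On it, \eqref{non} counts $X$ further pairs $(y,u)$ with $y$ outer. These add at least $\int2pq^2\,\E X$, and $\int2pq^2\cdot p/q=\frac16$.

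In both cases $\pi_i\ge3.58-\int5qp^{n-4}=3.58-\frac5{(n-3)(n-2)}\ge\beta_n$.

\medskip\noindent{\bf Degree 2.}
Single out $\min\{\ell,4\}$ nodes of $\Lambda$. If the other outer nodes are listed by distance from $V_i$, the $j$th is at distance at most $j+1$. So they contribute at least $(p^2-p^{n-5})/q$ to $\E X$. For any weight $0\le\omega\le2q$, we have $\int\omega p^{n-5}/q\le\frac2{n-4}$. With such a weight, it therefore suffices to bound the integral in \eqref{two} below by $1.54$ after replacing their contribution by $p^2/q$.

\smallskip\noindent{\em (a) The nodes $u_1$ and $u_2$ are not adjacent.}
Then $\bar e(D_{u_1},D_{u_2})\ge1$ on $J$. So the integral is at least $\int\omega\,\E X+\int2p\,\Prob(J)$, with $\omega=\min\{1,2q\}$. We have
\[
\int\omega p=\frac7{24},\qquad\int\omega p^2=\frac5{32},\qquad\int\frac{\omega p^2}q=\ln2-\frac1{24}.
\]
The event $J$ occurs whenever all the outer edges of $u_1$, or all those of $u_2$, are closed. Table \ref{tab} lists the resulting bounds, all of which exceed $1.54$.

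\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Case & Singled-out part of $\E X$ & $\Prob(J)$ & Total\\
\hline
$\ell=1$, not double & $p$ & $1$ & $1.94$\\
$\ell=1$, double & $2p-p^2$ & $1-p^2$ & $1.57$\\
$\ell=2$, not both double & $2p$ & $q$ & $1.56$\\
$\ell=2$, both double & $4p-2p^2$ & $q^2$ & $1.67$\\
$\ell=3$ & $3p$ & $q^3$ & $1.62$\\
$\ell\ge4$ & $4p$ & $0$ & $1.81$\\
\hline
\end{tabular}
\caption{Lower bounds when the two neighbours are not adjacent.}\label{tab}
\end{table}

From now on $u_1$ and $u_2$ are adjacent, and $u_2$ has no more outer edges than $u_1$. Since $i$ is not of diamond type, one of the following three cases holds.

\smallskip\noindent{\em (b) The node $u_2$ has no outer edge.}
Then $J$ is the event that $\{u_1,u_2\}$ is closed, and on it $\bar e(D_{u_1},D_{u_2})=X$. As $q\,\E X\ge p-p^{n-2}$,
\[
\pi_i=2+\int q(1+4p)\,\E X\ge\frac{23}6-\frac1{n-1}-\frac4n .
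\]
This is at least $\beta_n$, because $\frac4n\le\frac14+\frac1{n-4}$.

\smallskip\noindent{\em (c) Either $\ell\ge3$, or $\ell=2$ and both nodes of $\Lambda$ are double.}
The event $J$ requires $\{u_1,u_2\}$ to be closed, and $X$ does not depend on this edge. Hence $\E[X\one_J]\le q\,\E X$, and the integral is at least $\int\omega_0\,\E X$, with $\omega_0=2q-q(1-2p)_+$. We have
\[
\int\omega_0p=\frac{29}{96},\qquad\int\omega_0(2p-p^2)=\frac{427}{960},\qquad\int\frac{\omega_0p^2}q=\frac{21}{32}.
\]
Both $3\cdot\frac{29}{96}+\frac{21}{32}$ and $2\cdot\frac{427}{960}+\frac{21}{32}$ exceed $1.545$.

\smallskip\noindent{\em (d) We have $\ell=2$, and $u_2$ has exactly one outer edge.}
Let $y$ be an outer node that is not double. Fix a shortest path from $y$ to $V_i$, ending at $u_1$ if $u_1$ is adjacent to both nodes of $\Lambda$. Let $y^*$ be the node of $V_i$ that is not on the path. It is not adjacent to $y$, and it has exactly two edges outside $E_i$. So, given that the path is open, the probability of $J$ lies between $q^2$ and $q$. When the path is open and $J$ occurs, the pair formed by $y$ and $y^*$ is counted in $\bar e(D_{u_1},D_{u_2})$. Thus, when its path is open, $y$ contributes $1+2p$ to \eqref{two} on $J$, and $2q$ off $J$. Its conditional expected contribution is at least
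\[
\omega_1=2q+q^2(4p-1)-pq(1-4p)_+ ,
\]
and $0\le\omega_1\le q(2+3q)$.

A double node, if there is one, contributes at least $\frac{427}{960}$, as in (c). This exceeds $\frac{23}{60}\ge\int\omega_1p$, so we may bound it as if it were not double. The probabilities of the paths add up to at least $p+(p-p^{n-3})/q$. Since $\int p^2(1-4p)_+=\frac1{768}$ and $p^2(2+3q)\le2$,
\[
\pi_i\ge2+\int\omega_1\Bigl(p+\frac pq\Bigr)-\int(2+3q)p^{n-3}\ge2+\frac{23}{60}+\frac76-\frac2{768}-\frac2{n-4}>\beta_n .\qedhere
\]
\end{proof}

\end{document}
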